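\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\C}{\bm{C}}
\newcommand{\I}{\bm{I}}
\newcommand{\K}{\bm{K}}
\newcommand{\M}{\bm{M}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\R}{\bm{R}}
\newcommand{\Sm}{\bm{S}}
\newcommand{\V}{\bm{V}}
\newcommand{\W}{\bm{W}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Del}{\bm{\Delta}}
\newcommand{\h}{\bm{h}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ez}{\bm{e}_0}
\newcommand{\ind}{\bm{1}_o}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
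\newcommand{\cT}{\mathcal{T}}

\title{An elementary theory of learning curves for\\ Gaussian processes on random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The learning curve of an inference method gives its mean error as a function of the amount of training data. For Gaussian process regression with a random walk kernel on a large random graph, Urry and Sollich expressed this curve through a self-consistency equation for a distribution of matrices. Their replica and cavity derivations are heuristic. We give a short proof, for any degree distribution with finite mean and for both global and local normalisation of the kernel. We first show that the posterior variance is close to a polynomial in the kernel and the numbers of examples, uniformly over all graphs, so that the random graph may be replaced by a tree. We then write down the cavity matrices in closed form and verify their recursion by inverting one finite matrix in two ways. No partition function, saddle point or ansatz is needed, and the same argument covers the two normalisations. The proof also shows that iterating the self-consistency equation converges to the solution that gives the learning curve.
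\end{abstract}

\section{Introduction}

By viewing a training set as quenched disorder, statistical physics has produced many predictions for \emph{learning curves}, which describe how the mean prediction error falls with the number of examples~\cite{Seung,Watkin}. Regression with \emph{Gaussian process (GP)} priors~\cite{RW} is a demanding test for such methods, because a whole function has to be inferred. On continuous input spaces one has mostly bounds and approximations~\cite{Sollich,OV,MO}. More can be done when the inputs are the vertices of a sparse random graph.

Let $G$ be a simple graph on $V$ vertices with degrees $d_i$. Put $B_{ij}=(d_id_j)^{-1/2}$ if $i$ and $j$ are adjacent, and $B_{ij}=0$ otherwise. The unnormalised \emph{random walk kernel}~\cite{KL,SK} with $p\ge1$ steps is
\begin{equation}\label{eq:kernel}
\C=\big((1-a^{-1})\I+a^{-1}\B\big)^p=\sum_{q=0}^p c_q\B^q,
\qquad c_q=\binom pq a^{-q}(1-a^{-1})^{p-q}.
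\end{equation}
We take $a\ge2$, or $a>1$ with $p$ even. These are all the lazy walks for which $\C$ is a covariance matrix on every graph. The GP prior has mean zero and covariance $\K^{-1/2}\C\K^{-1/2}$, where $\K=\mathrm{diag}(\kappa_i)$. \emph{Global normalisation} means $\kappa_i=V^{-1}\operatorname{tr}\C$, and \emph{local normalisation} means $\kappa_i=C_{ii}$.

Urry and Sollich~\cite{US12} calculated the limit of the learning curve for large random graphs with a given degree distribution. They converted a generating partition function into a complex Gaussian graphical model and evaluated it at a replica symmetric saddle point, following~\cite{Kuhn}. Local normalisation called for a second family of replicas and a second saddle point. The shortest earlier route we know of is the cavity derivation by the same authors~\cite{US10,US13}, which applies belief propagation in place of replicas. There, exactness for large graphs is expected from their tree-like structure but is not proved.

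Our aim is to prove these formulae, stated below as Theorems~\ref{thm:global} and~\ref{thm:local}, by a more direct argument. It rests on two facts about finite matrices. The first is that a single polynomial approximates the posterior covariance on all graphs at once (Lemma~\ref{lem:poly}). The second is a closed formula for the cavity matrices (equation~\eqref{eq:message} and Lemma~\ref{lem:finite}). The $\kappa_i$ are arbitrary in both, which is why local normalisation needs no new analysis.

Several ingredients are borrowed. The block matrix that we invert is the quadratic form of the graphical model in~\cite{US10,US12}, and is an instance of the linearisation trick of random matrix theory~\cite{HT}. Moving $\kappa_i$ into a single-vertex term, and conditioning on a reverse message, are also ideas from~\cite{US12}. Bordenave and Lelarge~\cite{BL} combined local limits of graphs~\cite{BS} with Schur complements to prove cavity equations for resolvents. Polynomial approximation is a classical way of showing that an inverse is nearly local~\cite{DMS}. Beyond textbook material, the only result we quote is the local convergence of the random graph to a branching process~\cite{BR}.

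Section~\ref{sec:lc} defines the generalisation error and reduces it to a quantity on a tree. Section~\ref{sec:tree} computes this quantity, for global normalisation in Section~\ref{sec:global} and for local normalisation in Section~\ref{sec:local}. Section~\ref{sec:results} matches the outcome with the formulae of~\cite{US12}, and Section~\ref{sec:conc} concludes. One short estimate is deferred to the appendix.

\section{Learning curves}\label{sec:lc}

The graph $G$ is uniform among the simple graphs with a prescribed degree sequence. As $V\to\infty$, the fraction of vertices of degree $d$ tends to $p(d)$, a probability distribution, and the mean degree tends to $\bar d=\sum_d d\,p(d)\in(0,\infty)$. A target function $\bm f$ is drawn from the prior. It is observed at $N$ independent uniform vertices, with independent Gaussian noise of variance $\sigma^2>0$, and $N/V\to\nu<\infty$. The \emph{generalisation error} $\epsilon_g$ is the expected squared error of the posterior mean at a uniform vertex $o$. Equivalently, it is the expected posterior variance of $f_o$.

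Let $\gamma_i$ be the number of examples at vertex $i$, and put
\begin{equation}\label{eq:w}
w_i=\frac{\gamma_i}{\kappa_i\sigma^2},\qquad \W=\mathrm{diag}(w_i).
\end{equation}
The vector $\bm z=\K^{1/2}\bm f$ has prior covariance $\C$, and the data amount to one observation of $\W^{1/2}\bm z$ with unit noise. Gaussian conditioning gives
\begin{equation}\label{eq:error}
\epsilon_g=\E\,\frac{\Sigma_{oo}}{\kappa_o},\qquad
\Sig=\C-\C\R\C,\qquad
\R=\W^{1/2}\big(\I+\W^{1/2}\C\W^{1/2}\big)^{-1}\W^{1/2}.
\end{equation}

We shall use these matrices on any \emph{piece} $U$, meaning a finite set of vertices in a graph whose degrees are finite. Let $\B_U$ be the principal submatrix of $\B$ on $U$, so that degrees are still counted in the whole graph. Define $\C_U$, $\R_U$ and $\Sig_U$ from $\B_U$ and $(w_i)_{i\in U}$ by \eqref{eq:kernel} and \eqref{eq:error}. We omit $U$ when it is fixed, and write $\ind$ for the unit vector at $o$. Summing $2|h_ih_j|(d_id_j)^{-1/2}\le h_i^2/d_i+h_j^2/d_j$ over edges gives $\|\B_U\|\le1$. Hence, with $\preceq$ the order of quadratic forms,
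\begin{equation}\label{eq:basic}
0\preceq\C_U\preceq\I,\qquad (\C_U)_{ij}\ge0,\qquad (\C_U)_{ii}\ge c_0>0.
\end{equation}
In particular $0\le(\Sig_U)_{oo}\le1$, and $c_0\le\kappa_i\le1$ for both normalisations.

The only long-range object in \eqref{eq:error} is $\R$. We now replace it by a polynomial.

\begin{lemma}\label{lem:poly}
Given $\eta>0$ and $\bar\nu<\infty$, there is a polynomial $P$ with the following property. Take any piece, any constants $\kappa_i\ge c_0$, and any counts $\gamma_i$ that are each binomial or Poisson with mean at most $\bar\nu$. Then
\[
\E\,\big|\uu\T\big(\R-\W P(\C\W)\big)\vv\big|\le\eta
\]
for all fixed vectors $\uu,\vv$ with non-negative entries and Euclidean norm at most $1$.
\end{lemma}

\begin{proof}
For $t>0$ and an even integer $k\ge t$, define the polynomial $P$ by
\[
\frac1{1+x}-P(x)=\frac{(1-t/k-tx/k)^k}{1+x}.
\]
For $x\ge0$ the right-hand side lies between $0$ and $\rme^{-t}+(tx/k)^k$. Substitute $\W^{1/2}\C\W^{1/2}\succeq0$ for $x$ and multiply on both sides by $\W^{1/2}$. This shows that $\Del=\R-\W P(\C\W)$ satisfies
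\[
0\preceq\Del\preceq\rme^{-t}\W+(t/k)^k\,\W(\C\W)^k.
\]
By \eqref{eq:basic}, $\uu\T\W(\C\W)^k\uu$ is a combination of products $w_{i_0}\cdots w_{i_k}$ with non-negative coefficients of total $\uu\T\C^k\uu\le1$. By H\"older's inequality its mean is at most $\max_i\E w_i^{k+1}$. With $b=1/(c_0\sigma^2)$ we have $w_i\le b\gamma_i$, so $\E\rme^{tw_i}\le\Lambda_t:=\exp(\bar\nu(\rme^{bt}-1))$ and $\E w_i^{k+1}\le\Lambda_t(k+1)!/t^{k+1}$. Therefore
\[
\E\,\uu\T\Del\uu\le b\bar\nu\,\rme^{-t}+\frac{\Lambda_t}{t}\,\frac{(k+1)!}{k^k}.
\]
Choose first $t$ and then $k$ so large that this is at most $\eta$. Finally, $\Del\succeq0$ gives $2|\uu\T\Del\vv|\le\uu\T\Del\uu+\vv\T\Del\vv$.
\end{proof}

A \emph{branch} is a rooted tree with finite degrees and one extra dangling edge at the root, which counts towards the root's degree. In the \emph{random branch} $\cB$, each vertex independently has degree $d$, and so $d-1$ children, with probability $d\,p(d)/\bar d$. The tree $\cT$ has a root $o$ whose degree $d$ has law $p(d)$, and $d$ independent random branches hang from it. We use the following standard fact.

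\begin{quote}
\emph{Local convergence}~\cite{BR}. For every $r$ and every finite rooted graph $F$, the fraction of vertices of $G$ whose ball of radius $r$ is isomorphic to $F$ converges in probability to the probability that the ball of radius $r$ about the root of $\cT$ is isomorphic to $F$.
\end{quote}

\noindent
(Theorem~11 of~\cite{BR} gives this for the configuration multigraph, with exponentially small failure probability. It passes to $G$ because, as shown in the same paper, the multigraph is simple with probability $\rme^{-o(V)}$.)

Give the vertices of $\cT$ and $\cB$ independent Poisson counts $\gamma_i$ of mean $\nu$. On $\cT$, the entry $C_{ii}$ is a finite sum over closed walks. We set $\kappa_i=C_{ii}$ in the local case and $\kappa_i=\kappa:=\E C_{oo}$ in the global case. For a rooted tree, a subscript $\ell$ denotes the piece formed by the vertices at distance less than $\ell$ from the root.

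We claim that both limits below exist and that
\begin{equation}\label{eq:totree}
\lim_{V\to\infty}\epsilon_g=\lim_{\ell\to\infty}\E\,\frac{(\Sig_{\cT_\ell})_{oo}}{\kappa_o}.
\end{equation}
Condition on the rooted graph and apply Lemma~\ref{lem:poly} with $\uu=\vv=\C\ind$. Both on $G$ and on $\cT_\ell$, the variance $\Sigma_{oo}$ is within $\eta$, in mean absolute value, of $(\C-\C\W P(\C\W)\C)_{oo}$. This remains true if the latter is clipped to $[0,1]$; call the clipped value $\xi$. For some $r$ depending only on $P$ and $p$, the bounded quantity $\xi/\kappa_o$ is a function of the ball of radius $r$ about $o$ and its counts. In the global case it also depends, continuously, on the normaliser.

The ball in $G$ converges in law to the ball in $\cT$, and the multinomial counts on it converge to independent Poisson counts. The global normaliser is the average of a bounded function of a ball, so it tends to $\kappa$ in probability. Thus $\E(\xi/\kappa_o)$ on $G$ tends to its value on $\cT_\ell$ for every $\ell>r$. For these $\ell$,
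\[
\limsup_{V\to\infty}\Big|\epsilon_g-\E\,\frac{(\Sig_{\cT_\ell})_{oo}}{\kappa_o}\Big|\le\frac{2\eta}{c_0}.
\]
As $\eta$ is arbitrary, \eqref{eq:totree} follows.

\section{Tree analysis}\label{sec:tree}

The equations of~\cite{US12} involve matrices of size $2p+1$, which we index by $0,1,\dots,p,\hat1,\dots,\hat p$. Let $\ez$ be the unit vector with index $0$. The symmetric matrices $\Om$ and $\X$ have, up to symmetry, the non-zero entries
\[
\Omega_{00}=c_0,\qquad \Omega_{0q}=\tfrac12c_q,\qquad \Omega_{q\hat q}=-\rmi,\qquad X_{q-1,\hat q}=\rmi\qquad(1\le q\le p).
\]
For a degree $d$, a weight $w\ge0$ and a list of matrices $\{\V^j\}$, put
\begin{equation}\label{eq:update}
\begin{gathered}
\M=d\,\Om-\sum_j\X\V^j\X,\qquad \rho_d\{\V^j\}=d\,\ez\T\M^{-1}\ez,\\
\Phi_{d,w}\{\V^j\}=\M^{-1}-\frac{d\,\M^{-1}\ez\ez\T\M^{-1}}{w+\rho_d\{\V^j\}}.
\end{gathered}
\end{equation}
For $w>0$, the Woodbury identity gives $\Phi_{d,w}\{\V^j\}=(\M+d\,w^{-1}\ez\ez\T)^{-1}$. For an isolated vertex, the factor $d$ in \eqref{eq:update}, in \eqref{eq:message} and in the proof of Lemma~\ref{lem:finite} is to be read as $1$.

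Next define polynomials
\[
\psi_q(x)=x^q\quad(0\le q\le p),\qquad
\psi_{\hat r}(x)=-\frac{\rmi}2\sum_{q=r}^pc_qx^{q-r}\quad(1\le r\le p).
\]
Also set $\chi_{q\hat r}(x)=\chi_{\hat rq}(x)=\rmi x^{q-r}$ for $1\le r\le q\le p$, and let all other $\chi_{\alpha\beta}$ be zero. The \emph{message} of a piece $U$ with a root $o$ of degree $d$ is the matrix
\begin{equation}\label{eq:message}
(\V_U)_{\alpha\beta}=\frac1d\Big[\chi_{\alpha\beta}(\B_U)+\psi_\alpha(\B_U)\,\R_U\,\psi_\beta(\B_U)\Big]_{oo}.
\end{equation}
The empty piece has message $\bm0$. These explicit matrices obey the cavity recursion.

\begin{lemma}\label{lem:finite}
Let the piece $U$ induce a tree, with root $o$ of degree $d$ and any weights $w_i\ge0$. Let $U^j$ be the components of $U\setminus\{o\}$, rooted at the neighbours $j$ of $o$. Then the matrix $\M$ formed from $\{\V_{U^j}\}$ is invertible, and
\begin{equation}\label{eq:rec}
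\V_U=\Phi_{d,w_o}\{\V_{U^j}\},\qquad
(\Sig_U)_{oo}=\frac1{w_o+\rho_d\{\V_{U^j}\}}.
\end{equation}
Moreover, if $\bar w$ is the largest weight within distance $p$ of $o$,
\begin{equation}\label{eq:bounds}
\rho_d\{\V_{U^j}\}\ge1,\qquad |(\M^{-1})_{\alpha\beta}|\le3(1+\bar w)/c_0^2.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that all $w_i>0$. Indeed, the messages and $\Sig$ are continuous in the weights, and by \eqref{eq:bounds} neither $\M$ nor the denominators degenerate in a limit. Let $\Sm$ be diagonal, with $S_{ii}=1/w_i$ for $i\ne o$ and $S_{oo}\ge0$. Then $\Sm+\C$ is positive definite by \eqref{eq:basic}. We invert the symmetric matrix
\[
\Q=\Sm\otimes\ez\ez\T+\I\otimes\Om+\B\otimes\X
\]
in two ways.

First group its entries by the index $\alpha$, so that $\Q$ acts on families of vectors $\h_\alpha\in\mathbb C^U$. For $1\le q\le p$, the rows $\hat q$ and $q$ of $\Q\h$ are
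\[
-\rmi(\h_q-\B\h_{q-1})\qquad\text{and}\qquad
\tfrac12c_q\h_0-\rmi\big(\h_{\hat q}-\B\h_{\widehat{q+1}}\big),
\]
where $\h_{\widehat{p+1}}=0$. Back-substitution shows that the block of $\Q$ on the indices other than $0$ has inverse $(\chi_{\alpha\beta}(\B))$, and that these rows vanish exactly when $\h_\alpha=\psi_\alpha(\B)\h_0$ for all $\alpha$. Row $0$ is then
\[
(\Sm+c_0\I)\h_0+\tfrac12\sum_{q=1}^pc_q\h_q+\rmi\B\h_{\hat1}=(\Sm+\C)\h_0.
\]
So the Schur complement is $\Sm+\C$, the matrix $\Q$ is invertible, and
\begin{equation}\label{eq:first}
(\Q^{-1})_{\alpha\beta}=\chi_{\alpha\beta}(\B)+\psi_\alpha(\B)(\Sm+\C)^{-1}\psi_\beta(\B).
\end{equation}
For $\Sm=\W^{-1}$ we have $(\Sm+\C)^{-1}=\R$, so the block of $\Q^{-1}$ at the root is $d\,\V_U$.

Now group the entries by vertex. The block of $\Q$ at $o$ is $S_{oo}\ez\ez\T+\Om$, and it is coupled to each neighbour $j$ by $(d\,d_j)^{-1/2}\X$. Deleting $o$ leaves the direct sum of the matrices $\Q$ of the pieces $U^j$. As just shown, their inverses have root blocks $d_j\V_{U^j}$. The Schur complement at $o$ is therefore $S_{oo}\ez\ez\T+\M/d$. It is invertible because $\Q$ is, and
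\begin{equation}\label{eq:second}
(\Q^{-1})_{oo}=d\,\big(\M+d\,S_{oo}\ez\ez\T\big)^{-1}.
\end{equation}

Taking $S_{oo}=0$ shows that $\M$ is invertible and that $d\,\M^{-1}$ is the root block of \eqref{eq:first}. The bounds \eqref{eq:bounds} follow from this by the Cauchy--Schwarz inequality (Appendix~\ref{app}). Taking $S_{oo}=1/w_o$ gives the first identity in \eqref{eq:rec}. Its $00$ entry says $R_{oo}=w_o\rho_d/(w_o+\rho_d)$. Since $\Sig=\W^{-1}-\W^{-1}\R\W^{-1}$, the second identity follows.
\end{proof}

We now let the depth grow. Consider $\cT$ or $\cB$, with any $\kappa_i\ge c_0$ that may depend on the tree but not on the counts. Denote by $\cB^j$ the branches hanging from the root.

By \eqref{eq:message}, each entry of $d\,\V_U$ is a fixed linear combination of the numbers $(\B_U^m)_{oo}$ and $(\B_U^m\R_U\B_U^n)_{oo}$ with $m,n\le p$. Apply Lemma~\ref{lem:poly}, given the tree, with $\uu=\B_U^m\ind$ and $\vv=\B_U^n\ind$. Replacing $\R_U$ by its polynomial approximation changes each of these numbers by at most $\eta$ in mean absolute value. After the replacement they involve only walks of bounded length, so for $U=\cT_\ell$, $\cB_\ell$ or $\cB^j_\ell$ they are constant once $\ell$ exceeds a fixed bound. The messages of these pieces are therefore Cauchy in $L^1$ as $\ell\to\infty$. Write $\V$ for the limit at the root and $\V^j$ for the limit for $\cB^j$.

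Along a subsequence the convergence is almost sure. The bounds \eqref{eq:bounds} are uniform in $\ell$, so almost surely the matrix $\M$ formed from $\{\V^j\}$ is invertible and $\rho_d\{\V^j\}\ge1$. The maps \eqref{eq:update} are continuous at such a point, and we may take the limit in probability in \eqref{eq:rec}:
\begin{equation}\label{eq:limit}
\V=\Phi_{d,w_o}\{\V^j\},\qquad \Sigma_{oo}\longrightarrow\frac1{w_o+\rho_d\{\V^j\}}.
\end{equation}
By bounded convergence, \eqref{eq:totree} becomes
\begin{equation}\label{eq:master}
\lim_{V\to\infty}\epsilon_g=\E\,\frac1{\gamma_o/\sigma^2+\kappa_o\,\rho_d\{\V^1,\dots,\V^d\}},
\end{equation}
with the expectation taken on $\cT$. This holds for both normalisations. It remains only to read off the joint law of the messages. Below, $\langle\,\cdot\,\rangle_\gamma$ is the average over a Poisson variable $\gamma$ of mean $\nu$.

\subsection{Global normalisation}\label{sec:global}

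Here $\kappa_i=\kappa$ is constant, so the message of a branch depends only on that branch and its counts. Let $\pi_\ell$ be the law of $\V_{\cB_\ell}$, and $\pi$ the law of its limit. Given the degree of the root, the $\cB^j$ are independent copies of $\cB$, and are independent of $\gamma_o$. Taking laws in \eqref{eq:rec} and \eqref{eq:limit}, and using \eqref{eq:master}, we obtain the first main result of~\cite{US12}.

\begin{theorem}\label{thm:global}
For global normalisation, with $w=\gamma/(\kappa\sigma^2)$, the iteration of
\begin{equation}\label{eq:globalrde}
\pi(\rmd\V)=\sum_{d\ge1}\frac{d\,p(d)}{\bar d}\int\prod_{j=1}^{d-1}\pi(\rmd\V^j)\,
\Big\langle\delta_{\Phi_{d,w}\{\V^j\}}(\rmd\V)\Big\rangle_\gamma
\end{equation}
from $\pi_0=\delta_{\bm0}$ is well defined and converges weakly to a solution $\pi$. For this solution,
\begin{equation}\label{eq:globallc}
\lim_{V\to\infty}\epsilon_g=\sum_{d\ge0}p(d)\int\prod_{j=1}^d\pi(\rmd\V^j)
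\left\langle\frac1{\gamma/\sigma^2+\kappa\,\rho_d\{\V^j\}}\right\rangle_\gamma.
\end{equation}
\end{theorem}

The term $\kappa\rho_d$ is the precision of $f_o$ given the examples at all other vertices. The same equations also supply $\kappa$. Without examples $\Sig=\C$, so by \eqref{eq:limit} the right-hand side of \eqref{eq:globallc}, evaluated with $\nu=0$ and with $1$ in place of $\kappa$, equals $\E C_{oo}=\kappa$.

\subsection{Local normalisation}\label{sec:local}

Now $\kappa_i=C_{ii}$ may depend on vertices outside a branch containing $i$. This dependence is described by Lemma~\ref{lem:finite} with all weights equal to zero.

The \emph{auxiliary message} $\A(\cB)$ of a branch is $\V_{\cB_\ell}$ at $\W=\bm0$, for any $\ell\ge p$. By \eqref{eq:message} it does not depend on $\ell$, and the set $\cA$ of auxiliary messages of all possible branches is countable. Its law $\pi_{\rm aux}$ for the random branch is the iterate $\pi_p$ of \eqref{eq:globalrde} at $\nu=0$.

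Suppose that the $d$ branches around a vertex of a tree have auxiliary messages $\A^1,\dots,\A^d$. By \eqref{eq:rec} at $\W=\bm0$, the normaliser $\kappa$ of this vertex, and the auxiliary message $\Y^j$ of the branch that remains when the $j$th branch is cut off, are
\begin{equation}\label{eq:aux}
\kappa=\frac1{\rho_d\{\A^1,\dots,\A^d\}},\qquad
\Y^j=\Phi_{d,0}\{\A^k:k\ne j\}\in\cA.
\end{equation}

Fix $\Y\in\cA$, the \emph{reverse message}, and join to the dangling edge of $\cB$ any fixed branch with auxiliary message $\Y$. Apply \eqref{eq:aux} at the root of $\cB$, with $\A^j=\A(\cB^j)$ for $j<d$ and $\A^d=\Y$. This gives the normaliser of the root, the reverse message $\Y^j$ of each $\cB^j$, and $\A(\cB)=\Y^d$. By induction on the depth, every $\kappa_i$ in $\cB$ is determined by $\cB$ and $\Y$. We may therefore write the limiting message as $\V(\cB,\Y)$, and \eqref{eq:limit} reads
\begin{equation}\label{eq:localrec}
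\V(\cB,\Y)=\Phi_{d,w_o}\{\V(\cB^j,\Y^j):j<d\}.
\end{equation}

Let $\pi(\A,\rmd\V\mid\Y)$ be the joint law of $\A(\cB)$ and $\V(\cB,\Y)$ for fixed $\Y$. Fix $d$ and values $\A^j$ for the $\A(\cB^j)$. Then $\kappa$ and the $\Y^j$ are constants. The $\cB^j$ are independent, so the probability that they have these auxiliary messages, and have messages in $\rmd\V^j$, is $\prod_j\pi(\A^j,\rmd\V^j\mid\Y^j)$. The same factorisation holds at finite depth, and for the $d$ branches at the root of $\cT$. Summing over the $\A^j$ in \eqref{eq:rec}, \eqref{eq:localrec} and \eqref{eq:master} proves the second main result of~\cite{US12}.

\begin{theorem}\label{thm:local}
For local normalisation, let $\kappa$ and $\Y^j$ be given by \eqref{eq:aux}, and let $w=\gamma/(\kappa\sigma^2)$. Consider, with $\A^d=\Y$ in each term, the equation
\begin{equation}\label{eq:localrde}
\begin{split}
\pi(\A,\rmd\V\mid\Y)={}&\sum_{d\ge1}\frac{d\,p(d)}{\bar d}\sum_{\A^1,\dots,\A^{d-1}\in\cA}\delta_{\A,\Y^d}\\
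&\times\int\prod_{j=1}^{d-1}\pi(\A^j,\rmd\V^j\mid\Y^j)\,
\Big\langle\delta_{\Phi_{d,w}\{\V^j\}}(\rmd\V)\Big\rangle_\gamma.
\end{split}
\end{equation}
Its iteration from $\pi_{\rm aux}(\A)\,\delta_{\bm0}(\rmd\V)$ is well defined and converges weakly, for every $\Y\in\cA$, to a solution $\pi$. For this solution,
\begin{equation}\label{eq:locallc}
\lim_{V\to\infty}\epsilon_g=\sum_{d\ge0}p(d)\sum_{\A^1,\dots,\A^d\in\cA}
\int\prod_{j=1}^d\pi(\A^j,\rmd\V^j\mid\Y^j)
\left\langle\frac1{\gamma/\sigma^2+\kappa\,\rho_d\{\V^j\}}\right\rangle_\gamma.
\end{equation}
\end{theorem}

The precision supplied by the rest of the graph is now the ratio $\rho_d\{\V^j\}/\rho_d\{\A^j\}$. It equals $1$ when there are no data, as local normalisation requires.

\section{Results}\label{sec:results}

We now match the two theorems with the formulae in~\cite{US12}. There our $\C$ is called $\C_0$, and the update is written as $(\bm O-\sum_j\X\V^j\X)^{-1}$, where
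\[
\bm O=d\Big(\Om+\frac{\kappa}{s}\,\ez\ez\T\Big),\qquad s=\gamma/\sigma^2+\lambda,
\]
and $\lambda\to0$ is taken with the Woodbury identity. This is our $\Phi_{d,w}$. The matrix $\M_d$ of~\cite{US12} is our $\M$ with $d$ incoming messages, so the denominator in \eqref{eq:globallc} is their $\gamma/\sigma^2+d\kappa\,\ez\T\M_d^{-1}\ez$. In the local case our $\A$, $\Y$ and $\kappa$ are their $\V_{\rm aux}$, $\overleftarrow{\V}_{\rm aux}$ and $v(\bm H_m)$, and \eqref{eq:localrde} is their conditional self-consistency equation.

One may also keep $\lambda>0$ to the end. Replacing $\gamma_i/\sigma^2$ by $\gamma_i/\sigma^2+\lambda$ affects nothing in our proofs except the constants in Lemma~\ref{lem:poly}. The posterior covariance $\bm\Gamma$ of $\bm f$ satisfies $\partial_\lambda\bm\Gamma=-\bm\Gamma^2$ and $0\preceq\bm\Gamma\preceq\I/c_0$. So $\epsilon_g$ moves by at most $\lambda/c_0^2$, and the limits $\lambda\to0$ and $V\to\infty$ commute. For $\lambda>0$ and $w=s/\kappa$, \eqref{eq:update} gives
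\[
\frac1{s+\kappa\rho_d\{\V^j\}}=\frac1s-\frac{\kappa d\,\ez\T\Phi_{d,w}\{\V^j\}\ez}{s^2},
\]
which is the form in which \eqref{eq:locallc} appears in~\cite{US12}.

We have corrected two misprints in the local formulae of the arXiv text of~\cite{US12}. The term $\kappa/s$ of $\bm O/d$ is printed there as $1/(d\kappa s)$, although the Hamiltonian from which it is derived gives $\kappa/s$. Also, the final error formula retains an extra reverse message, which is absent once all $d$ neighbours have been included.

Both theorems extend to ensembles that are uniform given their degree sequence, provided the degree frequencies and the mean degree converge in probability to $p(d)$ and $\bar d$. To see this, condition on the degrees, pass to almost surely convergent subsequences, and use $\epsilon_g\le1/c_0$. This covers the Erd\H os--R\'enyi graphs and the power law graphs~\cite{Britton} simulated in~\cite{US12}.

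For numerical work with local normalisation, Urry and Sollich went on to drop the conditioning on $\Y$. They presented this as an approximation, and it is not part of the result proved here. Nor do we assert that \eqref{eq:globalrde} and \eqref{eq:localrde} have only one solution. The theorems identify the relevant solution as the limit of the iteration.

\section{Conclusions}\label{sec:conc}

We have proved the large-graph learning curve formulae of~\cite{US12} for both normalisations, for every positive noise level and every degree distribution with finite positive mean. One polynomial approximation justifies both the passage from the graph to a tree and the convergence of the messages. One block inversion gives the recursion, the posterior variance and, at zero weights, the local normalisers.

About the kernel we used only that $c_q\ge0$, $c_0>0$, $\sum_qc_q=1$ and $\sum_qc_qx^q\ge0$ on $[-1,1]$. The theorems therefore hold for every polynomial kernel of this kind. Lemma~\ref{lem:poly} makes no reference to the ensemble, so it should also be useful for graphs with community structure or short cycles. It would be interesting to see whether the same method handles a student whose prior differs from that of the teacher.

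\appendix
\section{Details of tree analysis}\label{app}

We verify \eqref{eq:bounds}. Let $\bm H=\Sm+\C$, with $S_{oo}=0$ and $S_{ii}=1/w_i$ otherwise. By \eqref{eq:first} and \eqref{eq:second},
\begin{equation}\label{eq:Minv}
d\,(\M^{-1})_{\alpha\beta}=\big[\chi_{\alpha\beta}(\B)+\psi_\alpha(\B)\bm H^{-1}\psi_\beta(\B)\big]_{oo}.
\end{equation}
In particular $\rho_d=(\bm H^{-1})_{oo}\ge1/H_{oo}=1/C_{oo}\ge1$.

For a real vector $\h$, let $\h'$ be its restriction to the vertices $i\ne o$ within distance $p$ of $o$. Then $\|\h'\|^2\le\bar w\,\h\T\Sm\h$ and $C_{oo}h_o=(\C\h)_o-(\C\h')_o$. Since $\C^2\preceq\C\preceq\I$,
\[
c_0|h_o|\le(\h\T\C\h)^{1/2}+(\bar w\,\h\T\Sm\h)^{1/2}\le\big((1+\bar w)\,\h\T\bm H\h\big)^{1/2}.
\]
Hence $h_o^2+\|\h'\|^2\le\theta\,\h\T\bm H\h$ with $\theta=2(1+\bar w)/c_0^2$.

Let $\uu$ be a real vector of norm at most $1$, supported within distance $p$ of $o$. Taking $\h=\bm H^{-1}\uu$ gives $(\uu\T\bm H^{-1}\uu)^2\le\theta\,\uu\T\bm H^{-1}\uu$, so $\uu\T\bm H^{-1}\uu\le\theta$. Each $\psi_\alpha(\B)\ind$ is such a vector, up to a factor $\rmi$, and $|\chi_{\alpha\beta}(\B)_{oo}|\le1$. By the Cauchy--Schwarz inequality, \eqref{eq:Minv} has modulus at most $1+\theta\le3(1+\bar w)/c_0^2$.

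\end{document}
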